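\documentclass[12pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\cL}{\mathcal L}

\newtheorem{theorem}{\large Theorem}
\newtheorem{proposition}[theorem]{\large Proposition}
\newtheorem{corollary}[theorem]{\large Corollary}
\newtheorem{lemma}[theorem]{\large Lemma}

\begin{document}
\title{High moments and large deviations in Robbins' problem of optimal stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In the limiting Poisson form of the full-information stopping problem we find the exponential order of the minimal $p$th moment of the rank as $p\to\infty$, and of the minimal probability of missing the $m$ best observations as $m\to\infty$. The two constants are given by the largest {\it geometric} and the largest {\it arithmetic} mean over one explicitly described set of functions. Both results are instances of a variational formula that holds for the power loss and for rescaled bounded log-concave losses. In all these cases the best memoryless rule is worse than the optimal one by an exponentially large factor. We also obtain the limit law, as $p\to\infty$, of the value selected by the rule that minimises the $p$th moment.
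\end{abstract}

\paragraph{1.} Let $X_1,\dots,X_n$ be independent uniform observations inspected one at a time, and let $R_j$ be the number of those not exceeding $X_j$. Given a nondecreasing loss $q$, one looks for a stopping time $\tau$ minimising the risk $\ex q(R_\tau)$. The case $q(r)=r$ is Robbins' problem \cite{BrSurv}, and $q(r)=1(r>m)$ is the full-information version of Gusein-Zade's problem of choosing one of the $m$ best.

We work throughout with the $n=\infty$ form of the problem \cite{GnRank}. The observations are the atoms $(t,x)$ of a unit rate Poisson process in $[0,1]\times[0,\infty)$, the value $x$ being revealed at time $t$. A rule $\tau$ selects at most one atom, at the moment of its arrival. We write $X_\tau$ for the value of this atom and $R_\tau$ for its rank among all values, with $R_\tau=\infty$ if nothing is selected. A rule is {\it memoryless} if it selects the first atom below the graph of a fixed nondecreasing function $f:[0,1)\to[0,\infty)$. Let $V(q)$ and $W(q)$ be the infima of the risk over all rules and over memoryless rules, respectively.

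The optimal rule depends on the whole history, and exact results about $V$ are scarce. For the linear loss a computer-assisted proof gives $2.303<V<2.3083$ \cite{Grau}, while $W\approx2.3266$ \cite{Assaf,BrFer}, so memory is worth about one per cent. The inequality $V<W$ was proved in \cite{GnRank} for a wide class of losses, with no estimate of the gap. The problem of the $m$ best has been solved for $m\le2$ (see \cite{GnCar}) and treated numerically for $m\le5$ \cite{GoMa}. For the loss $r^p$ with fixed $p$, Gnedin and Iksanov \cite{GnIks} showed that the optimally stopped value has a finite $p$th moment.

Much more is known when only relative ranks are observed. Mucci \cite{Mucci} found the minimal rising factorial moments of all orders, and Frank and Samuels \cite{FrSam} showed that the minimal probability of missing the $m$ best decays exponentially, at a rate of about $0.333$. We know of no counterparts of these results under full information. In this paper we determine the exponential order of $V$ for such steep losses, and find that memory then matters a great deal.

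Let $\varphi:[0,\infty)\to[-\infty,\infty)$ be concave, nondecreasing, right-continuous and nonconstant. Put $\kappa:=\varphi(\infty)$ and
$$q_p(r):=\exp\Big\{p\,\varphi\Big(\frac{r-1}p\Big)\Big\}\quad(p\ge1),\qquad
\varphi^*(\lambda):=\sup_{r\ge0}\{\varphi(r)-\lambda r\}\quad(\lambda\ge0).$$
With a bounded Borel function $\lambda:(0,1]\to[0,\infty)$ associate $A(u):=\int_0^u\lambda$, $B(u):=\int_0^u(e^\lambda-1)$ and the kernel
$$K(u,w):=\begin{cases}B(u)-B(w)-w,&0\le w<u,\\ w\,(e^{A(u)/w}-1),&u\le w\le1.\end{cases}$$
Let $\cL$ be the set of those $\lambda$ for which some probability measure $\nu$ on $[0,1]$ satisfies
\begin{equation}\label{feas}
\int K(u,w)\,\nu(dw)\le0\qquad\text{for all }u\in(0,1].
\end{equation}
This set does not depend on the loss. Finally, let
$$\psi(y):=\min_{\lambda\ge0}\{\varphi^*(\lambda)+(e^\lambda-1)y\},\qquad y>0.$$
We shall see that $\psi$ has an inverse $g$ on $(\varphi(0),\kappa)$, and that this interval contains a unique root $v_0$ of
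\begin{equation}\label{root}
I(v):=\int_0^{\kappa-v}\frac{dz}{z+g(v+z)}=1.
\end{equation}

\begin{theorem}\label{main}
Suppose that $\kappa<\infty$ or that $\varphi=\log$. Then
$$\lim_{p\to\infty}\frac{\log V(q_p)}p=D:=\inf_{\lambda\in\cL}\int_0^1\varphi^*(\lambda(u))\,du,
\qquad\lim_{p\to\infty}\frac{\log W(q_p)}p=v_0,$$
and $-\infty<D<v_0$.
\end{theorem}

For $\varphi=\log$ we have $\varphi^*(\lambda)=-1-\log\lambda$, and the $L^p$ norms of $R_\tau$ and $R_\tau-1$ differ by at most one. For $\varphi$ equal to $-\infty$ on $[0,1)$ and to $0$ on $[1,\infty)$ we have $\varphi^*(\lambda)=-\lambda$ and $q_m(r)=1(r>m)$. This gives the two principal cases.

\begin{corollary}\label{cor}
{\rm(i)} For the loss $r^p$, as $p\to\infty$, $V^{1/p}\sim\gamma p$ and $W^{1/p}\sim\gamma_0p$, where $0<\gamma<\gamma_0$ and
$$\frac1\gamma=e\,\sup_{\lambda\in\cL}\,\exp\int_0^1\log\lambda(u)\,du.$$
{\rm(ii)} For the loss $1(r>m)$, as $m\to\infty$, $V^{1/m}\to e^{-\beta}$ and $W^{1/m}\to e^{-\beta_0}$, where $\beta_0<\beta<\infty$ and
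$$\beta=\sup_{\lambda\in\cL}\int_0^1\lambda(u)\,du.$$
\end{corollary}

Numerical solution of \eqref{root}, which is not used in the proofs, gives $\gamma_0\approx0.98$ and $\beta_0\approx0.61$. We have no closed form for $\gamma$ or $\beta$. The constant $\gamma$ also governs the stopped value studied in \cite{GnIks}.

\begin{proposition}\label{law}
Let $\tau_p$ be an optimal rule for the loss $r^p$, and let $x_*:=g(\log\gamma)$, where $g$ corresponds to $\varphi=\log$. With probability tending to one as $p\to\infty$, $\tau_p$ selects the first atom with value below $px_*$. Hence $(X_{\tau_p}/p,\,R_{\tau_p}/p)$ converges in distribution to $(\zeta,\zeta)$, with $\zeta$ uniform on $[0,x_*]$.
\end{proposition}

So the optimal rule looks memoryless on a typical sample, and its advantage comes from rare histories. In one regime the variational problem can be solved explicitly, and there $W$ even exceeds a power of $V$.

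\begin{proposition}\label{expl}
Let $\varphi(r)=\epsilon\min(r,1)$, so that $q_p(r)=e^{\epsilon\min(r-1,\,p)}$. As $\epsilon\to0$,
$$D=\epsilon\,e^{-1/\epsilon-3/4+O(\epsilon)},\qquad v_0=\epsilon\,e^{-1/\epsilon-1/2+O(\epsilon)}.$$
In particular, $W(q_p)>V(q_p)^{5/4}$ for each sufficiently small $\epsilon$ and all large $p$.
\end{proposition}

\noindent
The plan is to compare both $V$ and $D$ with a deterministic problem, in which an opponent distorts the intensity of the observations and pays the relative entropy. That steep losses lead to games of this kind is a familiar principle of risk-sensitive control \cite{James,Whittle}, and our lower bound is the usual change of measure. The matching rule counts the rejected atoms in cells, as do the rules in \cite{Brice,Grau}, and it accepts a larger risk the more improbable these counts are. This device is akin to the multiplicative duality of \cite{Jam}.

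\paragraph{2.} We begin with the deterministic problem. Let $h(\rho):=\rho\log\rho-\rho+1$, with $h(0)=1$. Then
\begin{equation}\label{young}
\lambda\rho\le h(\rho)+e^\lambda-1\qquad(\rho\ge0,\ \lambda\in\mathbb R),
\end{equation}
with equality for $\rho=e^\lambda$. Set $\varphi=-\infty$ on the negative half-line, and for $a\in\mathbb R$, $y\ge0$ define
\begin{equation}\label{Psi}
\Psi(a,y):=\inf_{\lambda\ge0}\{\varphi^*(\lambda)+\lambda a+(e^\lambda-1)y\}
=\sup_{\rho\ge1}\{\varphi(a+\rho y)-yh(\rho)\}.
\end{equation}
The two expressions agree because the second is a closed concave nondecreasing function of $a$ with conjugate $\varphi^*(\lambda)+(e^\lambda-1)y$. The function $\Psi$ is concave and nondecreasing in both arguments. It is finite, hence continuous, for $y>0$, and $\varphi(a+y)\le\Psi(a,y)\le\kappa$.

Write $\Pi_y$ for a Poisson variable with mean $y$. For integer $n\ge0$ and $0\le y\le\bar y$,
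\begin{equation}\label{pois}
c\,p^{-1/2}e^{p\Psi((n-1)/p,\,y)}\le\ex\,q_p(1+n+\Pi_{py})\le e^{p\Psi(n/p,\,y)},
\end{equation}
where $c>0$ depends only on $\varphi$ and $\bar y$. The upper bound follows from $\varphi(r)\le\varphi^*(\lambda)+\lambda r$. For the lower bound use Stirling's formula in the form
$$\pr(\Pi_{py}\ge p\rho y-1)\ge c'(1+p\rho y)^{-1/2}e^{-pyh(\rho)}\qquad(\rho\ge1).$$
Since the slope of $\varphi$ tends to zero, the supremum in \eqref{Psi} may be restricted to a bounded range of $\rho y$, uniformly in $a\ge-1$ and $y\le\bar y$.

A {\it band} is a triple $(b,s,\rho)$ consisting of a height $b>0$, a closing time $s\in[0,1)$ and a step function $\rho\ge0$ on $[0,1]$ that vanishes on $[s,1]$. A {\it scenario} is a finite, possibly empty, list of bands. We picture them as horizontal strips stacked upwards from level zero in the order of their closing times, with $\rho$ the relative density of atoms in a strip. Put
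$$\theta(t):=\sum_{s_i\le t}b_i,\qquad y(t):=(1-t)\theta(t),$$
$$a(t):=\sum_{s_i\le t}b_i\int_0^t\rho_i,\qquad C(t):=\sum_ib_i\int_0^th(\rho_i).$$
Thus nothing below $\theta(t)$ is offered at time $t$, the mass of earlier atoms below this level is $a(t)$, and the entropy spent is $C(t)$. Lists can be concatenated and heights multiplied by a constant, so the triples $(a,y,C)$ form a convex cone. Define
$$\Lambda(z):=\sup_{\rm scenarios}\ \inf_{0\le t\le1}\{\Psi(a(t)+z,y(t))-C(t)\},\qquad\Lambda:=\Lambda(0).$$

\begin{lemma}\label{shift}
$\Lambda(z+\eta)\le\Lambda(z)+3\eta$ for $z\in\mathbb R$ and $\eta>0$. In particular, $\Lambda>-\infty$.
\end{lemma}
\begin{proof}
Add to a scenario the bands $(2\eta,0,0)$ and $(2\eta,\frac12,1_{[0,1/2)})$. This increases $C$ by at most $3\eta$, and decreases neither $a$ nor $y$. For $t<1/2$ it increases $y(t)$ by at least $\eta$, and for $t\ge1/2$ it increases $a(t)$ by $\eta$. Since $\Psi(a,y+\eta)\ge\Psi(a+\eta,y)$, the inequality follows. The empty scenario gives $\Lambda(z)\ge\varphi(z)$, which is finite for large $z$.
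\end{proof}

\begin{lemma}\label{weak}
$\Lambda\le D$.
\end{lemma}
\begin{proof}
Let $\lambda,\nu$ satisfy \eqref{feas}. Put $T(u):=\nu([u,1])$ and $w(t):=\sup\{u\in(0,1]:T(u)\ge t\}$, with $\sup\varnothing=0$. Then $T(u)\ge t$ if and only if $u\le w(t)$, and the nonincreasing function $w$ carries Lebesgue measure to $\nu$. For any scenario, averaging over $t=T(u)$ shows that $\inf_t\{\Psi(a(t),y(t))-C(t)\}$ is at most
$$\int_0^1\varphi^*(\lambda(u))\,du+\int_0^1\big[\lambda(u)a(T(u))+(e^{\lambda(u)}-1)y(T(u))-C(T(u))\big]du.$$
The second integral is linear in the scenario, so it suffices to show that it is nonpositive for a single band $(1,s,\rho)$. With $\bar u:=w(s)$ it equals, by Fubini's theorem,
$$\int_0^s\big[A(\bar u)\rho(t)-w(t)h(\rho(t))\big]dt+\int_s^1\big[B(\bar u)-B(w(t))-w(t)\big]dt.$$
This is clearly nonpositive if $\bar u=0$. If $\bar u>0$, both integrands are at most $K(\bar u,w(t))$, the first by \eqref{young}, and \eqref{feas} applies.
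\end{proof}

\paragraph{3.} Linear changes of scale in time and in value preserve ranks, so $V$ and $W$ depend neither on the rate of the Poisson process nor on the horizon. In this section and in Sections 4 and 6 we take the rate to be $p$. Let $\mathcal F_t$ be the information at time $t$. If a rule selects an atom $(t,x)$ preceded by $n$ smaller ones, its conditional risk is $\ex q_p(1+n+\Pi_{p(1-t)x})$.

\begin{proposition}\label{lower}
$\liminf_p p^{-1}\log V(q_p)\ge\Lambda$.
\end{proposition}
\begin{proof}
Fix a scenario and $\eta>0$. Let $\mathbb Q$ be the law of the Poisson process with intensity $p\rho_i(t)$ in the $i$th band and $p$ above all bands. Its density on $\mathcal F_t$ is $e^{\ell_t}$, where $\ell_t$ is the sum of $\log\rho_i$ over the atoms that have arrived in the bands, minus $p\sum_ib_i\int_0^t(\rho_i-1)$. By the law of large numbers there is an event of $\mathbb Q$-probability tending to one on which the following hold for all $t$:
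\begin{itemize}
\item $\ell_t\le p(C(t)+\eta)$;
\item at least $p(a(t)-\eta)+1$ atoms lie in $[0,t)\times[0,\theta(t)]$;
\item no atom with value at most $\theta(t)$ arrives at time $t$.
\end{itemize}
Let $\tau$ be any rule, with $\tau=1$ if nothing is selected, and let $Z:=\ex[q_p(R_\tau)|\mathcal F_\tau]$. On the above event \eqref{pois} gives
$$Z\ge c\,p^{-1/2}\exp\{p\Psi(a(\tau)-\eta,y(\tau))\}.$$
This is also true if nothing is selected, because then $Z=e^{p\kappa}$. Now use $\ex Z\ge\ex_{\mathbb Q}[Ze^{-\ell_\tau}]$ and take the supremum over scenarios. The lower limit is at least $\Lambda(-\eta)-\eta\ge\Lambda-4\eta$.
\end{proof}

\paragraph{4.} The converse bounds are proved first for bounded losses.

\begin{proposition}\label{upper}
If $\kappa<\infty$ and $v>\Lambda$, then $\limsup_p p^{-1}\log V(q_p)\le v$ and $D\le v$.
\end{proposition}

Both claims are trivial for $v\ge\kappa$, as $0\in\cL$ and $\varphi^*(0)=\kappa$. So let $\Lambda<v<\kappa$, and put
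$$\eta:=(v-\Lambda)/7,\qquad H:=\kappa-\Lambda.$$
Let $\Psi_L\ge\Psi$ be the infimum in \eqref{Psi} restricted to $\lambda\in[0,L]$. It is Lipschitz in $(a,y)$. Fix any $L$ such that for $a,y\ge0$
\begin{equation}\label{L}
\Psi_L(a,y)\ge\Lambda\quad\text{implies}\quad\Psi(a+\eta,y)\ge\Psi_L(a,y).
\end{equation}
For this it is enough that, under the premise, the convex function of $\lambda$ minimised in \eqref{Psi} have slope at least $-\eta$ on $[L,\infty)$. The choice $L=H/\eta$ works, since this function equals $\kappa$ at $0$ and is at least $\Lambda$ at $L$.

Fix also an integer $M\ge1$ with $\varphi(M/2-H)\ge\kappa-\eta$. By \eqref{young} with $\lambda=-1$ we have $\rho\ge1/2-h(\rho)$, whence $a(t)+y(t)\ge\theta(t)/2-C(t)$. Therefore in every scenario
\begin{equation}\label{M}
C(1)\le H\ \text{ and }\ \theta(t)\ge M\quad\text{imply}\quad\Psi_L(a(t),y(t))\ge\kappa-\eta.
\end{equation}

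Let $t_j:=j/J$. A {\it grid scenario} is one whose closing times are among $t_0,\dots,t_{J-1}$. For such a scenario put
$$U:=\min\Big\{\min_{0\le j<J}\big[\Psi_L(a(t_j),y(t_j))-C(t_j)\big],\ \kappa-C(1)\Big\}.$$

\begin{lemma}\label{grid}
If $J$ is large enough, then $U<v-\eta$ for all grid scenarios.
\end{lemma}
\begin{proof}
Suppose that $U\ge v-\eta$, so that $C(1)\le H$. Cut off the part of the stack above level $M$. This does not increase $C$, and it affects $a(t)$ and $y(t)$ only if the new $\theta(t)$ equals $M$. By \eqref{M} we get a scenario of total height at most $M$ with $U\ge v-2\eta$.

The entropy may still grow much between two grid points. To deal with this we delay the atoms by one step. Keep the heights and the closing times, and let $\rho_i'(t):=\rho_i(t-1/J)$ for $1/J\le t<s_i$ and $\rho'_i(t):=0$ otherwise. For $t_j\le t<t_{j+1}$, and also for $t=1$ with $j=J-1$, the new scenario satisfies
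$$C'(t)\le C(t_j)+\frac{2M}J,\qquad y'(t)\ge y(t_j)-\frac MJ,\qquad a'(t)\ge a(t_j)-\frac{H+M}{\log J}.$$
The first bound holds because $\rho_i'(t)=\rho_i(t-1/J)$ outside two intervals of length $1/J$, on which $h(\rho_i')=1$. For the last bound, the mass lost is the integral of the density over a region of area at most $M/J$, and $\rho\log J\le h(\rho)+J$ by \eqref{young}.

So for $J$ large, depending only on $L,M,H,\eta$, we have
$$\Psi_L(a'(t),y'(t))-C'(t)\ge v-3\eta\qquad(0\le t\le1).$$
By \eqref{L} and Lemma \ref{shift}, $v-3\eta\le\Lambda(\eta)\le\Lambda+3\eta$. This contradicts the choice of $\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
{\it The rule.} Fix a large $J$ and divide $[0,1]\times[0,M]$ into $MJ^2$ square cells of side $1/J$. Let $\hat\rho$ be the number of atoms in a cell divided by its mean $pJ^{-2}$. Let $\hat C_j$ be the sum of $J^{-2}h(\hat\rho)$ over the cells to the left of $t_j$, and let $N_j(x)$ be the number of atoms in $[0,t_j]\times[0,x]$. For $j<J$ define $\theta_j$ as the largest $x\in\{1/J,2/J,\dots,M\}$ with
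\begin{equation}\label{rule}
\Psi_L\big(N_j(x)/p,\,(1-t_j)x\big)\le v+\hat C_j,
\end{equation}
or as $0$ if there is none. During $(t_j,t_{j+1}]$ the rule accepts the first atom below $\theta_j$.

We claim that $v+\hat C_J\ge\kappa$ if nothing is selected. Suppose that nothing is selected and $\hat C_J<\kappa-v$. Then $N_{j+1}(\theta_j)=N_j(\theta_j)$, so \eqref{rule} shows that the $\theta_j$ are nondecreasing. Regard each row of cells below $\theta_{J-1}$ as a band with density $\hat\rho$, closed at the first $t_j$ for which it lies below $\theta_j$. This is a grid scenario with
$$\theta(t_j)=\theta_j,\quad a(t_j)=N_j(\theta_j)/p\quad(j<J),\qquad C(t_j)\le\hat C_j\le H\quad(j\le J).$$
If $\theta_j=M$, then $\Psi_L(a(t_j),y(t_j))-C(t_j)\ge v-\eta$ by \eqref{M}. If $\theta_j<M$, then \eqref{rule} fails at $x=\theta_j+1/J$. A single row has area $1/J$, so by \eqref{young} it contains at most $p(H+1)/\log J$ atoms. For large $J$ the Lipschitz property of $\Psi_L$ therefore gives the same inequality. Finally, $\kappa-C(1)>v$. Thus $U\ge v-\eta$, contrary to Lemma \ref{grid}, and the claim is proved.

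A selection made in $(t_j,t_{j+1}]$ has rank at most $N_J(\theta_j)$. By \eqref{pois} and \eqref{rule}, its contribution to the risk given $\mathcal F_{t_j}$ is at most $\exp\{p\min(\kappa,v+\hat C_j)\}$. Together with the claim this yields
$$V(q_p)\le(J+1)\,\ex e^{p\min(\kappa,\,v+\hat C_J)}\le(J+1)\,e^{\kappa+(p-1)v}\,\ex e^{(p-1)\hat C_J}.$$
The variable $p\hat C_J$ is a sum of $MJ^2$ independent terms $pJ^{-2}h(\hat\rho)$. By Chernoff's bound each term exceeds $z$ with probability at most $2e^{-z}$. Hence $\ex e^{(p-1)\hat C_J}\le(2p)^{MJ^2}$. As $J$ does not depend on $p$, the first assertion follows.

\smallskip
{\it Duality.} For a grid scenario, $U$ is the minimum of
\begin{equation}\label{lagr}
\sum_{j=0}^J\mu_j\varphi^*(\lambda_j)+\sum_{j=0}^J\mu_j\big[\lambda_ja(t_j)+(e^{\lambda_j}-1)y(t_j)-C(t_j)\big]
\end{equation}
over probability vectors $(\mu_j)$ and over $\lambda_j\in[0,L]$ with $\lambda_J=0$. In the variables $(\mu_j,\mu_j\lambda_j)_j$ this is a continuous convex function on a compact convex set. It is affine in the vector $(a(t_j),y(t_j),C(t_j))_j$, which ranges over a convex cone. By the minimax theorem \cite{Sion} the minimum and the supremum over scenarios can be interchanged. By Lemma \ref{grid}, one choice of $(\mu_j,\lambda_j)$ therefore makes \eqref{lagr} at most $v$ for all grid scenarios. Since these form a cone, the first sum is at most $v$ and the second is always nonpositive.

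Put $w_j:=\mu_j+\dots+\mu_J$ and $w_{J+1}:=0$. Let $\lambda(u):=\lambda_j$ on $(w_{j+1},w_j]$ and $\nu:=J^{-1}\sum_{i=1}^J\delta_{w_i}$. Then $\int_0^1\varphi^*(\lambda)\le v$, and it remains to check \eqref{feas} for $u\in(w_{k+1},w_k]$. For $k=J$ the integral vanishes, because $A(u)=0$ and $\nu([u,1])=1$. For $k<J$ take the single band $(1,t_k,\rho)$ with $\rho=e^{A(w_k)/w_i}$ on $[t_{i-1},t_i)$, $i\le k$. The second sum in \eqref{lagr} becomes
$$\frac1J\sum_{i=1}^kw_i\big(e^{A(w_k)/w_i}-1\big)+\frac1J\sum_{i=k+1}^J\big(B(w_k)-B(w_i)-w_i\big).$$
Since $A$ and $B$ are nondecreasing, this nonpositive number is at least $\int K(u,w)\nu(dw)$. Thus $\lambda\in\cL$ and $D\le v$. Note that the function found satisfies $\lambda\le L$.
\end{proof}

\paragraph{5.} We pass to the power loss by truncation, controlling the stopped value by the random walk inequality of \cite{GnIks}. In this section the Poisson process has unit rate.

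\begin{proposition}\label{power}
For $\varphi=\log$ we have $\Lambda<\infty$, and both conclusions of Proposition~\ref{upper} hold for every $v>\Lambda$.
\end{proposition}
\begin{proof}
For $l>0$ Chernoff's bound gives $\pr(l\Pi_y>ye^l+z)\le e^{-z}$, whence
\begin{equation}\label{norm}
\|\Pi_y\|_p\le(p+ye^l)/l\qquad(p\ge1).
\end{equation}
As a reserve we use a hyperbolic rule from \cite{GnRank}. It acts during the last $\epsilon$ units of time, with threshold $(2p+1)/s$ when the remaining time is $s$. It stops almost surely, and direct integration shows that the selected value $X$ has $\|X\|_{2p}=(2p+1)/\epsilon$. Given the selected atom, the number $N_0$ of smaller atoms is Poisson with mean at most $X$. Hence
$$\|N_0\|_{2p}\le2p+e(2p+1)/\epsilon.$$
In particular $V(q_p)^{1/p}$ is bounded, and $\Lambda<\infty$ by Proposition \ref{lower}.

Fix $v>\Lambda$, and let $\varphi_k:=\min(\log,k)$ for integers $k>v$. The value of the deterministic problem for $\varphi_k$ is at most $\Lambda$. By Proposition \ref{upper}, for fixed $k$ and large $p$ there is a rule $\tau$ such that $N:=R_\tau-1$ satisfies $\|\min(N,pe^k)\|_p\le pe^v$. The event $G:=\{N\le pe^k\}$ then has $\pr(G^c)\le e^{p(v-k)}$.

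Let $S_1<S_2<\cdots$ be the values of the atoms, $S_0:=0$ and $S^*:=\sup_{j\ge0}(S_j-2j)$. As in \cite{GnIks},
$$X_\tau\le S^*+2R_\tau.$$
Since $e^{(S_j-2j)/2}$ is a supermartingale, $\pr(S^*>z)\le e^{-z/2}$. Therefore $\|X_\tau1_G\|_p\le cp$, where $c:=4+2e^v$ does not depend on $k$.

Extend the horizon to $1+\epsilon$, where $\epsilon<1$, and fix $x>0$. Let $\sigma$ accept the choice made by $\tau$ on $[0,1]$ if there is one and its value is at most $xp$. Otherwise $\sigma$ uses the reserve rule on $(1,1+\epsilon)$. This happens on an event $G_0$ with $\pr(G_0)\le e^{p(v-k)}+(c/x)^p$. We have
$$R_\sigma-1\le N1_G+N_11_G+N_21_{G^c}+N_01_{G_0},$$
where $N_1$ counts the atoms in $(1,1+\epsilon]\times[0,X_\tau]$ and $N_2$ counts all atoms below $xp$. Apply \eqref{norm} conditionally to $N_1$ with $l=\log(1/\epsilon)$, and the Cauchy--Schwarz inequality to the last two terms. This gives
$$\frac{\|R_\sigma-1\|_p}p\le e^v+\frac{1+c}{\log(1/\epsilon)}+(2+2ex)\,e^{(v-k)/2}
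+\Big(2+\frac{3e}\epsilon\Big)\Big(e^{v-k}+\frac cx\Big)^{1/2}.$$
Let $p\to\infty$, $k\to\infty$, $x\to\infty$ and $\epsilon\to0$, in this order. We obtain $\limsup_pV(q_p)^{1/p}\le e^v$.

It remains to show that $D\le v$. The slope of $\varphi_k^*$ at $\lambda$ is at least $-1/\lambda$, so for $\varphi_k$ condition \eqref{L} holds with $L=1/\eta\le7/(v-\Lambda)$. Section 4 thus provides pairs $(\lambda_k,\nu_k)$ satisfying \eqref{feas}, with the $\lambda_k$ uniformly bounded and $\int\varphi_k^*(\lambda_k)\le v$. Along a subsequence $\lambda_k\to\lambda$ weakly in $L^2$, $\nu_k\to\nu$ weakly, and the associated functions $A_k,B_k$ converge uniformly. The limit of $A_k$ is $A$. By convexity, the increments of the limit of $B_k$ are at least those of $B$.

Hence $(\lambda,\nu)$ satisfies \eqref{feas} at every $u$ that is not an atom of $\nu$. It does so at all $u$, because $K$ is bounded and left-continuous in $u$. For fixed $j$, convexity of $\varphi_j^*$ and the inequality $\varphi_j^*\le\varphi_k^*$ for $k\ge j$ give $\int\varphi_j^*(\lambda)\le v$. Monotone convergence now yields $\int\varphi^*(\lambda)\le v$.
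\end{proof}

Lemmas \ref{shift} and \ref{weak} and Propositions \ref{lower}, \ref{upper} and \ref{power} show that $p^{-1}\log V(q_p)$ converges to $\Lambda=D>-\infty$ under the assumptions of Theorem \ref{main}.

\paragraph{6.} We turn to the memoryless rules, under the same assumptions. The minimiser $\lambda_y$ in the definition of $\psi(y)=\Psi(0,y)$ is unique by strict convexity. So the concave function $\psi$ is continuously differentiable, with $\psi'(y)=e^{\lambda_y}-1$. It increases from $\varphi(0)$ to $\kappa$, and $\lambda_y>0$ exactly when $\psi(y)<\kappa$. Thus $g$ is well defined, increasing and convex, and $g(v)\to0$ as $v\downarrow\varphi(0)$.

If $\varphi=\log$, the choice $\lambda=1/y$ shows that $\psi(y)\le1+\log y$ for $y\ge1$, so $g$ grows exponentially. In all cases, therefore, $I$ is finite, continuous and strictly decreasing, with $I(\kappa-)=0$. Also $I(v)\to\infty$ as $v\downarrow\varphi(0)$. Indeed, if $\varphi(0)=-\infty$ then $g(v+1)\to0$, and otherwise $g(\varphi(0)+z)=O(z)$ as $z\to0$. Hence \eqref{root} has a unique root.

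\begin{proposition}\label{ml}
$p^{-1}\log W(q_p)\to v_0$.
\end{proposition}
\begin{proof}
Let $v_0<v<\kappa$. Choose $\eta\in(0,1)$ so that
$$t_*:=\int_0^{\kappa-v}\frac{dz}{z+g(v+(1-\eta)z)}\le1,$$
with equality if $\kappa=\infty$. This is possible because the integral is continuous in $\eta$, is less than one at $\eta=0$, and for $\kappa=\infty$ tends to infinity as $\eta\to1$. Let $F$ solve $F'=F+g(v+(1-\eta)F)$, $F(0)=0$, so that $F(t_*-)=\kappa-v$. Use the threshold $f=F'$, kept constant after $t_*$.

Given a selection at time $t<t_*$, the number of other atoms below level $f(t)$ is Poisson with mean $p(f(t)-F(t))$. The event that there is no selection before $t_*$ contributes at most $e^{pv}$ to the risk; for $\kappa=\infty$ it has probability zero. By \eqref{pois},
$$W(q_p)\le\int_0^{t_*}pf(t)\,e^{-pF(t)}e^{p(v+(1-\eta)F(t))}dt+e^{pv}\le(1+1/\eta)\,e^{pv}.$$

Now let $\varphi(0)<v<v_0$. Since $I(v)>1$, the solution of $F'=F+g(v+F)$, $F(0)=0$, exists on $[0,1]$, and $F(1)<\kappa-v$. Fix a small $\eta>0$, put $\eta':=\eta(1+F'(1))$, and let $f$ be any nondecreasing threshold. If $f\le F'+\eta$ everywhere, the event of no selection alone gives a risk of at least $e^{p(v-\eta)}$.

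Otherwise put $t:=\inf\{s:f(s)>F'(s)+\eta\}$ and $x:=F'(t)$, so that $f\ge x+\eta$ on $(t,1)$. Consider the union of $[t,\min(t+\eta,1)]\times[0,x]$ and the region under $f$ before time $t$. Its area is at most $F(t)+\eta'$. Suppose that it contains no atom and, in the case $t+\eta<1$, that $(t,t+\eta)\times(x,x+\eta)$ contains one. For large $p$ this event has probability at least $\frac12e^{-p(F(t)+\eta')}$, and on it the rule selects a value above $x$ or nothing. Given the event, the number of atoms below $x$ is Poisson with mean at least $p(x-F(t)-\eta')$. By \eqref{pois} the risk is at least
$$\tfrac12c\,p^{-1/2}\exp\big\{p\big[\Psi\big(-1/p,\;g(v+F(t))-\eta'\big)-F(t)-\eta'\big]\big\}.$$
As $p\to\infty$ and $\eta\to0$, the expression in square brackets tends to $v$ uniformly in $t$.
\end{proof}

The next result completes the proof of Theorem \ref{main}.

\begin{proposition}\label{gap}
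$D<v_0$.
\end{proposition}
\begin{proof}
We construct $\lambda\in\cL$ with $\int\varphi^*(\lambda)=v_0$ and then improve it. For $y\ge y_0:=g(v_0)$ let
$$f(y):=y+\psi(y)-v_0,\qquad u(y):=k\int_y^\infty\frac{dz}{f(z)^2},$$
where $k$ is chosen so that $u(y_0)=1$. Define $\lambda(u(y)):=\lambda_y$, and let $\nu$ be the image of the measure $\psi'(y)\,dy/f(y)$ under $y\mapsto u(y)$. Its total mass is $I(v_0)=1$. We have $\varphi^*(\lambda_y)=\psi(y)-y\psi'(y)=v_0+f(y)-yf'(y)$. Since $f(y_0)=y_0$ and $f(y)\sim y$ at infinity,
$$\int_0^1\varphi^*(\lambda(u))\,du=v_0+k\Big[\frac y{f(y)}\Big]_{y_0}^\infty=v_0.$$
Further, $B(u(y))=k\int_y^\infty\psi'/f^2$ and $u(y)+B(u(y))=k/f(y)$, so that
$$\int_{[0,u)}(w+B(w))\,\nu(dw)=B(u).$$
In other words, $\int K_0(u,w)\,\nu(dw)=0$ for all $u$, where $K_0(u,w):=K(u,w)$ for $w<u$ and $K_0(u,w):=B(u)$ for $w\ge u$. For $w\ge u$, monotonicity in $w$ and Jensen's inequality give
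$$w(e^{A(u)/w}-1)\le u(e^{A(u)/u}-1)\le B(u),$$
and the first inequality is strict if $w>u$ and $A(u)>0$. Thus $K\le K_0$ and $\lambda\in\cL$.

Let $(u_*,1]$ be the interval on which $\lambda>0$. The function $\lambda$ is continuous, with $\lambda(u_*+)=0$. The measure $\nu$ has no atoms and has a positive density on $(u_*,1)$. Hence $\int K(u,w)\nu(dw)$ is continuous and strictly negative for $u_*<u<1$. Since $\varphi$ is nonconstant, $\varphi^*$ is strictly decreasing on some interval $(0,l)$. Choose $u_*<u_1<u_2<1$ with $\lambda(u_2)<l$, and move a small fraction $\delta$ of the restriction of $\nu$ to $[u_1,u_2)$ to the point $u_2$.

For $u\le u_1$ the integral of $K_0$ is unchanged, so \eqref{feas} still holds. On $[u_1,u_2]$ it holds for small $\delta$ by compactness. For $u>u_2$ its left-hand side decreases by
$$\delta\int_{[u_1,u_2)}\big(u_2+B(u_2)-w-B(w)\big)\,\nu(dw),$$
a positive amount independent of $u$. We can therefore add a small positive constant to $\lambda$ on $(u_2,1]$ and stay in $\cL$, since this leaves $K(u,\cdot)$ unchanged for $u\le u_2$ and changes it uniformly little for $u>u_2$. As $\varphi^*$ is nonincreasing and $\lambda(u_2)<l$, the integral $\int\varphi^*(\lambda)$ strictly decreases.
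\end{proof}

\paragraph{7.} To prove Proposition \ref{law} we return to the unit rate. An optimal rule $\tau=\tau_p$ exists by \cite[Proposition 10]{GnRank}; let $V$ be its risk. Put $Q(y):=\ex(1+\Pi_y)^p$. By \eqref{pois}, $Q(py)^{1/p}/p\to e^{\psi(y)}$, whereas $V^{1/p}/p\to\gamma=e^{\psi(x_*)}$. Hence for $0<\eta<x_*$
$$Q(p(x_*-\eta))/V\to0,\qquad Q(p(x_*+\eta))/V\to\infty.$$

Let $\sigma(x)$ be the arrival time of the first atom below $px$. The atom arriving at $\sigma(x_*-\eta)$ has no smaller predecessor, so for large $p$ the conditional risk of selecting it is less than $V$. Any way of continuing has conditional risk at least $V$, because the later atoms form a rescaled copy of the process and the earlier ones can only raise the rank. Optimality forces $\tau\le\sigma(x_*-\eta)$ almost surely. In particular, $\tau\to0$ in probability.

On the other hand, $\ex Q((1-\tau)X_\tau)\le V$. By Markov's inequality, $(1-\tau)X_\tau\le p(x_*+\eta)$ with probability tending to one. So with probability tending to one
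$$\sigma(x_*+2\eta)\le\tau\le\sigma(x_*-\eta).$$
The two bounds coincide with probability $(x_*-\eta)/(x_*+2\eta)$, and then they equal $\sigma(x_*)$. Letting $\eta\to0$ proves the first assertion. The value arriving at $\sigma(x_*)$ is uniform on $[0,px_*]$, and the statement about the rank follows from $X_\tau=S_{R_\tau}$ and $S_j/j\to1$.

\paragraph{8.} It remains to prove Proposition \ref{expl}. Here $\varphi^*(\lambda)=(\epsilon-\lambda)^+$. For $a,y\ge0$ the function $\Psi$ is Lipschitz and, with $b:=e^\epsilon-1$,
$$\Psi(a,y)=\epsilon a+by\qquad\text{if }a+e^\epsilon y\le1.$$
Thus $g(z)=z/b$ for $z\le1-e^{-\epsilon}$, while $g\ge e^{-\epsilon}$ on the rest of $(0,\epsilon)$, an interval of length $O(\epsilon^2)$. Equation \eqref{root} becomes $(1-e^{-\epsilon})\log(b/v_0)=1+O(\epsilon^2)$, which gives the formula for $v_0$.

To bound $D=\Lambda$ from below, put $d(t):=\epsilon t+b(1-t)$ and $\omega(t):=(1+\epsilon)\int_0^tds/d(s)$. Then
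$$\omega(1)=(1+\epsilon)\,\frac{\log(b/\epsilon)}{b-\epsilon}=\frac1\epsilon+\frac34+O(\epsilon).$$
Let $v:=\epsilon e^{-\epsilon-\omega(1)}$ and $\theta(t):=ve^{\omega(t)}/d(t)$, a function that increases to $\theta(1)=e^{-\epsilon}$. Take density $0$ below $\theta$ and $1$ above. This gives $C(t)=\int_0^t\theta$, $a=t\theta-C$ and $a+e^\epsilon y\le1$, so
$$\Psi(a(t),y(t))-C(t)=d(t)\theta(t)-(1+\epsilon)C(t)=v.$$
Approximating $\theta$ uniformly by increasing step functions, we get $D\ge v$.

For the upper bound take $\lambda:=\epsilon1_{(u_0,1]}$, so that $\int\varphi^*(\lambda)=\epsilon u_0$. Let $\nu$ be the measure on $[u_0,1]$ whose distribution function $r$ solves
$$\big((1+\epsilon)u-\epsilon u_0\big)\,r'(u)=\epsilon+(b-\epsilon)r(u)+2\epsilon^3,\qquad r(u_0)=0,$$
where $u_0$ is determined by $r(1)=1$. Separation of variables gives $\log(1/u_0)=\omega(1)+O(\epsilon)$. For small $\epsilon$ we also have $ur'(u)\le2\epsilon$, whence $\int_u^1w^{-1}\nu(dw)\le2\epsilon/u$.

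Condition \eqref{feas} is trivial for $u\le u_0$. For $u>u_0$ use $w(e^{A/w}-1)\le A+A^2/w$ with $A=\epsilon(u-u_0)$ to get
$$\int K(u,w)\,\nu(dw)\le\int_{u_0}^u\big(b\,r(w)-wr'(w)\big)dw+\epsilon(u-u_0)(1-r(u))+2\epsilon^3(u-u_0).$$
The right-hand side vanishes at $u_0$, and its derivative is zero by the equation for $r$. Thus $\lambda\in\cL$ and $D\le\epsilon u_0$, which matches the lower bound. Finally, $\log W(q_p)/\log V(q_p)\to v_0/D$ by Theorem \ref{main}, and $v_0/D\to e^{1/4}>5/4$ as $\epsilon\to0$.

\end{document}
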